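# A short proof of the rate of convergence of importance sampling estimates of time-dependent quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heimrich, Kohler and Kristl derived supremum norm rates of convergence for two kernel estimates of a time-dependent quantile. The first uses independent observations at equidistant times, and the second uses importance sampling in a simulation model. A short proof of both results is given, with Hoeffding's inequality as its only probabilistic tool. The distribution functions are assumed to be Hölder continuous in time, with densities bounded away from zero near the quantile, and the kernel is assumed to be symmetric, unimodal and compactly supported. Importance sampling requires in addition bounded densities, an accurate initial estimate, and a surrogate which is accurate outside a set of small probability. Several further assumptions of the original importance sampling theorem are not needed.

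*AMS classification:* Primary 62G05; secondary 62G20.

*Key words and phrases:* Hoeffding's inequality, importance sampling, quantile curve, supremum norm error.

## 1 Introduction

Let $(Y_t)_{t\in[0,1]}$ be a real-valued stochastic process and fix $\alpha\in(0,1)$. Write
$$G_t(y)=\mathbf P(Y_t\le y)\quad\text{and}\quad q_t=\inf\{y\in\mathbb R: G_t(y)\ge\alpha\}.$$
The curve $t\mapsto q_t$ is to be estimated in supremum norm from data collected at the times $t_i=i/n$ $(i=1,\dots,n)$. Heimrich, Kohler and Kristl (2020), abbreviated HKK below, proposed two estimates for this problem and bounded their errors. This article gives a simpler proof of their bounds. Descriptions of their arguments and references to their numbered statements refer to the preprint of February 14, 2017.

### 1.1 Main results

Suppose that $G_t(y)$ is Hölder continuous in $t$ with exponent $p\in(0,1]$, and that $Y_t$ has a density which is uniformly bounded away from zero near $q_t$. The first estimate inverts a kernel average of empirical distribution functions. For a suitable kernel and a bandwidth with $h_n\to0$ and $nh_n/\log n\to\infty$, its error is of order at most
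$$\sqrt{\frac{\log n}{nh_n}}+h_n^p$$
with probability tending to one (Theorem 1).

The main result concerns a simulation model $Y_t=m(t,X_t)$. Suppose in addition that the densities of $Y_t$ are uniformly bounded. Suppose also that we have an initial quantile estimate with error $\eta_n\to0$, and a surrogate of $m$ with error $\beta_n\to0$ outside a set of probability $O(\beta_n+\eta_n)$. Importance sampling then reduces the error bound to
$$(\beta_n+\eta_n)\sqrt{\frac{\log n}{nh_n}}+h_n^p$$
(Theorem 2). Our versions of the two theorems contain those of HKK.

Both estimates invert a weighted mean of independent nondecreasing random functions $V_1,\dots,V_n$. The proof evaluates each $V_i$ at only two points, $q_{t_i}-\delta$ and $q_{t_i}+\delta$, which do not depend on $t$. Monotonicity then traps the estimate near $q_t$, so no uniformity in $y$ is needed. Uniformity in $t$ follows from a union bound over the at most $n^2$ blocks of consecutive indices. Importance sampling improves the rate because it shrinks the range of $V_i$ from length $1$ to length $O(\beta_n+\eta_n)$.

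### 1.2 Discussion of related results

The estimates and the rates are due to HKK. Their proof controls the estimated distribution function uniformly in $(t,y)$, by symmetrization and a covering number bound. The proof of their Theorem 2 has seven steps and localizes the estimate before deriving its rate. We need neither the empirical process arguments nor the localization. We do keep, and prove again, two elementary facts from their first two steps: the sampling scheme is unbiased near the quantile, and the sampling region has small probability. HKK adapted the first of these from Kohler, Krzyżak, Tent and Walk (2018).

The other devices are also known individually. Bounding a sample quantile by applying Hoeffding's inequality at two points is classical, cf. Serfling (1980, Section 2.3.2). Truong (1989) obtained the optimal supremum norm rate for local medians. Comparing each observation with its own conditional quantile is the idea behind the sign test bands of Dümbgen and Johns (2004) and Dümbgen and Lüthi (2022). Union bounds over intervals of design points appear in the latter article and in Mösching and Dümbgen (2020). These three articles treat isotonic models without importance sampling. Writing a monotone kernel as a mixture of indicators is standard in kernel regression, cf., e.g., Greblicki, Krzyżak and Pawlak (1984). Our contribution is to combine these devices into one lemma which yields both theorems.

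### 1.3 Outline

Section 2 states the result for the local average estimate, and Section 3 states the result for the importance sampling estimate. Section 4 contains the proofs.

## 2 The local average estimate

Given a kernel $K:\mathbb R\to[0,\infty)$ and a bandwidth $h_n>0$, define the weights
$$w_i(t)=\frac{K\big((t-t_i)/h_n\big)}{\sum_{j=1}^nK\big((t-t_j)/h_n\big)}\qquad(i=1,\dots,n,\ t\in[0,1]).\tag{1}$$
We use the following assumptions, in which all constants are positive and independent of $n$.

**(A1)** Each $Y_t$ has a density $g(t,\cdot)$, and $g(t,u)\ge c_1$ whenever $t\in[0,1]$ and $|u-q_t|<\epsilon$.

**(A2)** For some $p\in(0,1]$ we have $|G_s(y)-G_t(y)|\le C|s-t|^p$ for all $s,t\in[0,1]$ and $y\in\mathbb R$.

**(A3)** $K$ is symmetric, nonincreasing on $[0,\infty)$, and satisfies $c_2\mathbb 1_{[-r,r]}\le K\le c_3\mathbb 1_{[-R,R]}$.

**(A4)** $h_n\to0$ and $nh_n/\log n\to\infty$ as $n\to\infty$.

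Under (A3) and (A4), the denominator in (1) is positive for large $n$ (see Section 4.1). Probabilities involving a supremum over $t$ are read as outer probabilities where necessary.

Let $Y^{(1)},\dots,Y^{(n)}$ be independent, with $Y^{(i)}$ distributed as $Y_{t_i}$. The local average estimate is
$$\hat q_t=\inf\Big\{y\in\mathbb R:\ \sum_{i=1}^nw_i(t)\,\mathbb 1_{\{Y^{(i)}\le y\}}\ge\alpha\Big\}.\tag{2}$$

**Theorem 1** *Assume (A1)–(A4). Then there is a constant $c_4>0$ such that, for all sufficiently large $n$,*
$$\mathbf P\left(\sup_{t\in[0,1]}|\hat q_t-q_t|>c_4\Big(\sqrt{\frac{\log n}{nh_n}}+h_n^p\Big)\right)\le\frac4{n^2}.\tag{3}$$
*For $h_n=c_5(\log n/n)^{1/(2p+1)}$ with $c_5>0$, the error bound in (3) equals $c_6(\log n/n)^{p/(2p+1)}$ for a constant $c_6>0$.*

## 3 The importance sampling estimate in a simulation model

Now let $Y_t=m(t,X_t)$, where $m:[0,1]\times\mathbb R^d\to\mathbb R$ is measurable and $X_t$ has density $f(t,\cdot)$. Denote the distribution of $X_t$ by $\mu_t$.

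From preliminary data we are given a measurable surrogate $m_n$ of $m$ and an initial estimate $\hat q^{(0)}_t$ of $q_t$. Let $\beta_n,\eta_n>0$, put $a_n=\beta_n+\eta_n$, and let $K_n\subseteq\mathbb R^d$ be a Borel set. We require
$$|m_n(t,x)-m(t,x)|\le\beta_n\qquad(t\in[0,1],\ x\in K_n),\tag{4}$$
$$\gamma_n:=\mathbf P\Big(\sup_{t\in[0,1]}|\hat q_t^{(0)}-q_t|\ge\eta_n\Big)\to0\qquad(n\to\infty),\tag{5}$$
and, for some $c_7>0$ and all large $n$,
$$\sup_{t\in[0,1]}\mathbf P(X_t\notin K_n)\le c_7a_n.\tag{6}$$

Partition $\mathbb R^d$ into the three sets
$$\begin{aligned}
A_t&=\{x\in K_n:\ m_n(t,x)<\hat q_t^{(0)}-3a_n\},\\
B_t&=\{x\in K_n:\ m_n(t,x)>\hat q_t^{(0)}+3a_n\},\\
S_t&=\mathbb R^d\setminus(A_t\cup B_t).
\end{aligned}$$
Conditionally on the preliminary data, let $Z_1,\dots,Z_n$ be independent, where $Z_i$ has density $\mathbb 1_{S_{t_i}}f(t_i,\cdot)/\mu_{t_i}(S_{t_i})$. If $\mu_{t_i}(S_{t_i})=0$, the choice of $Z_i$ has no effect on what follows. Set
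$$V_i(y)=\mu_{t_i}(A_{t_i})+\mu_{t_i}(S_{t_i})\,\mathbb 1_{\{m(t_i,Z_i)\le y\}}\tag{7}$$
and
$$\hat q_t^{(IS)}=\inf\Big\{y\in\mathbb R:\ \sum_{i=1}^nw_i(t)V_i(y)\ge\alpha\Big\}.\tag{8}$$
This is the estimate (16)–(17) of HKK, who write $b_t$ for $\mu_t(A_t)$, $c_t$ for $\mu_t(S_t)$ and $h_{n,1}$ for the bandwidth. The bandwidth in (8) may differ from any bandwidth used for the initial estimate.

**Theorem 2** *Assume (A1)–(A4), (4)–(6) and $a_n=\beta_n+\eta_n\to0$. Assume also that, for some $c_8>0$,*
$$g(t,u)\le c_8\qquad(t\in[0,1],\ u\in\mathbb R).\tag{9}$$
*Then there is a constant $c_9>0$ such that, for all sufficiently large $n$,*
$$\mathbf P\left(\sup_{t\in[0,1]}|\hat q_t^{(IS)}-q_t|>c_9\Big(a_n\sqrt{\frac{\log n}{nh_n}}+h_n^p\Big)\right)\le\gamma_n+\frac4{n^2},\tag{10}$$
*and the right-hand side tends to zero. If the bandwidth, still subject to (A4), is $h_n=c_{10}\,a_n^{2/(2p+1)}(\log n/n)^{1/(2p+1)}$ with $c_{10}>0$, then the error bound in (10) equals*
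$$c_{11}\,a_n^{2p/(2p+1)}\Big(\frac{\log n}{n}\Big)^{p/(2p+1)}$$
*for a constant $c_{11}>0$.*

**Remark 1.** Every assumption of Theorem 2 follows from those of Theorem 2 in HKK. In particular, (6) follows from their condition $\mathbf P(\exists t:X_t\notin K_n)=O(a_n)$. The following assumptions of HKK are not needed here:

- continuity of $g(t,\cdot)$ and left-continuity of $K$;
- Hölder continuity of $t\mapsto q_t$ with some exponent $q$, as a separate hypothesis;
- their condition (23), which reads $h_n^{\min\{p,q\}}/a_n\to0$.

**Remark 2.** Take (2), with the bandwidth given in Theorem 1, as the initial estimate. Then (5) holds with $\eta_n=2c_6(\log n/n)^{p/(2p+1)}$. If also $\beta_n\le\eta_n$, the special bandwidth in Theorem 2 has order $(\log n/n)^{(4p+1)/(2p+1)^2}$. It satisfies (A4), because $4p+1<(2p+1)^2$. Under the remaining assumptions of Theorem 2 we recover the rate $(\log n/n)^{p(4p+1)/(2p+1)^2}$ of HKK.

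## 4 Proofs

### 4.1 Two auxiliary results

The only result we cite is the inequality of Hoeffding (1963, Theorem 2). If $\xi_1,\dots,\xi_k$ are independent and centered, and each takes values in an interval of length at most $\ell>0$, then
$$\mathbf P\big(|\xi_1+\dots+\xi_k|>x\big)\le2\exp\Big(-\frac{2x^2}{k\ell^2}\Big)\qquad(x>0).$$

Throughout Section 4 we assume (A1)–(A4) and take $n$ so large that $2/n\le rh_n\le1$. For every $t\in[0,1]$, the interval $[t-rh_n,t+rh_n]\cap[0,1]$ then has length at least $rh_n$. It therefore contains at least $nrh_n-1\ge nrh_n/2$ of the points $t_j$. By (A3), the denominator in (1) is at least $c_2nrh_n/2$, so
$$0\le w_i(t)\le M_n:=\frac{2c_3}{c_2\,r\,nh_n}\qquad\text{and}\qquad\sum_{i=1}^nw_i(t)=1.\tag{11}$$
Put $\tau_n=\sqrt{2M_n\log n}$. This is a constant multiple of $\sqrt{\log n/(nh_n)}$, so $\tau_n\to0$.

**Lemma 1** *Let $\xi_1,\dots,\xi_n$ be independent and centered, each with values in an interval of length at most $\ell>0$. Then, with probability at least $1-2/n^2$,*
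$$\Big|\sum_{i=1}^nw_i(t)\,\xi_i\Big|\le\ell\tau_n\qquad\text{for all }t\in[0,1].$$

**Proof.** Call a set of consecutive indices in $\{1,\dots,n\}$ a block. By Hoeffding's inequality, a given nonempty block $I$ violates
$$\Big|\sum_{i\in I}\xi_i\Big|\le\ell\sqrt{2|I|\log n}\tag{12}$$
with probability at most $2/n^4$. There are at most $n^2$ nonempty blocks, so (12) holds for all blocks with probability at least $1-2/n^2$.

Assume this event and fix $t$. The sets $\{z:K(z)>v\}$ are intervals by (A3), so $I_s=\{i:w_i(t)>s\}$ is a block, possibly empty, for every $s\ge0$. By (11),
$$w_i(t)=\int_0^{M_n}\mathbb 1_{\{i\in I_s\}}\,ds\qquad\text{and}\qquad\int_0^{M_n}|I_s|\,ds=1.$$
Now (12) and the Cauchy–Schwarz inequality give
$$\Big|\sum_{i=1}^nw_i(t)\xi_i\Big|=\Big|\int_0^{M_n}\sum_{i\in I_s}\xi_i\,ds\Big|\le\ell\sqrt{2\log n}\int_0^{M_n}\sqrt{|I_s|}\,ds\le\ell\sqrt{2M_n\log n}.\qquad\square$$

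**Lemma 2** *Let $\ell>0$, and suppose that the numbers*
$$\delta=\frac{2\ell\tau_n}{c_1}\qquad\text{and}\qquad\rho=\frac{C(Rh_n)^p}{c_1}$$
*are at most $\epsilon$. Let $V_1,\dots,V_n$ be independent random nondecreasing functions on $\mathbb R$, each with values in a nonrandom interval of length at most $\ell$. Assume*
$$\mathbf EV_i(y)=G_{t_i}(y)\qquad\text{for }y=q_{t_i}\pm\delta,\quad i=1,\dots,n.\tag{13}$$
*Put $F_t=\sum_{i=1}^nw_i(t)V_i$ and $\tilde q_t=\inf\{y\in\mathbb R:F_t(y)\ge\alpha\}$. Then, with probability at least $1-4/n^2$,*
$$|\tilde q_t-q_t|\le\delta+\rho\qquad\text{for all }t\in[0,1].$$

**Proof.** By (A1) we have $G_t(q_t)=\alpha$ and
$$G_t(q_t+u)\ge\alpha+c_1u,\qquad G_t(q_t-u)\le\alpha-c_1u\qquad(0\le u\le\epsilon).\tag{14}$$
If $|s-t|\le Rh_n$, then (A2) and (14) give $G_s(q_t+\rho)\ge\alpha+c_1\rho-C(Rh_n)^p=\alpha$, and so $q_s\le q_t+\rho$. The roles of $s$ and $t$ can be exchanged. Since $K$ vanishes outside $[-R,R]$, it follows that
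$$|q_{t_i}-q_t|\le\rho\qquad\text{whenever }w_i(t)>0.\tag{15}$$

Apply Lemma 1 to $\xi_i=V_i(q_{t_i}+\delta)-G_{t_i}(q_{t_i}+\delta)$ and to $\xi_i=V_i(q_{t_i}-\delta)-G_{t_i}(q_{t_i}-\delta)$. These variables are centered by (13). Both conclusions hold with probability at least $1-4/n^2$. On that event we have, for all $t$,
$$\begin{aligned}
F_t(q_t+\rho+\delta)&\ \ge\ \sum_{i=1}^nw_i(t)V_i(q_{t_i}+\delta)\ \ge\ \alpha+c_1\delta-\ell\tau_n\ >\ \alpha,\\
F_t(q_t-\rho-\delta)&\ \le\ \sum_{i=1}^nw_i(t)V_i(q_{t_i}-\delta)\ \le\ \alpha-c_1\delta+\ell\tau_n\ <\ \alpha.
\end{aligned}$$
In each line, the first inequality uses (15) and the monotonicity of the $V_i$, and the second uses Lemma 1 and (14). Since $F_t$ is nondecreasing, $\tilde q_t$ lies in $[q_t-\rho-\delta,\ q_t+\rho+\delta]$. $\square$

### 4.2 Proof of Theorem 1

Apply Lemma 2 with $V_i(y)=\mathbb 1_{\{Y^{(i)}\le y\}}$ and $\ell=1$. Condition (13) holds by the definition of $G_{t_i}$, and $\delta,\rho\le\epsilon$ for large $n$ by (A4). This gives (3). The last assertion follows by inserting the bandwidth. $\square$

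### 4.3 Proof of Theorem 2

Put $\ell=(c_7+8c_8)a_n$, and define $\delta$ and $\rho$ as in Lemma 2. Since $\tau_n$, $a_n$ and $h_n$ tend to zero, for large $n$ we have
$$\delta\le2a_n\qquad\text{and}\qquad\delta,\rho\le\epsilon.$$
These conditions on $n$ do not depend on the data.

Condition on the preliminary data, and suppose that $\max_i|\hat q^{(0)}_{t_i}-q_{t_i}|<\eta_n$. By (5), this fails with probability at most $\gamma_n$. The functions $V_i$ in (7) are now independent and nondecreasing. We check the other two assumptions of Lemma 2.

Fix $i$ and write $t=t_i$. For $x\in K_n$, the numbers $m_n(t,x)-\hat q_t^{(0)}$ and $m(t,x)-q_t$ differ by at most $a_n$, by (4). Hence
$$\begin{aligned}
m(t,x)&<q_t-2a_n&&\text{for }x\in A_t,\\
m(t,x)&>q_t+2a_n&&\text{for }x\in B_t,\\
|m(t,x)-q_t|&\le4a_n&&\text{for }x\in S_t\cap K_n.
\end{aligned}\tag{16}$$

If $|y-q_t|\le2a_n$, the first two lines of (16) show that the set $\{x:m(t,x)\le y\}$ contains $A_t$ and is disjoint from $B_t$. The conditional expectation of $V_i(y)$ is therefore
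$$\mu_t(A_t)+\mu_t\big(\{x\in S_t:m(t,x)\le y\}\big)=G_t(y).$$
Since $\delta\le2a_n$, this proves (13).

The function $V_i$ takes values in an interval of length $\mu_t(S_t)$, and this interval is determined by the preliminary data. By the third line of (16), together with (6) and (9),
$$\mu_t(S_t)\le\mathbf P(X_t\notin K_n)+\mathbf P(|Y_t-q_t|\le4a_n)\le(c_7+8c_8)a_n=\ell.$$

Lemma 2 now gives, with conditional probability at least $1-4/n^2$,
$$\sup_{t\in[0,1]}|\hat q_t^{(IS)}-q_t|\le\delta+\rho=\frac{2(c_7+8c_8)}{c_1}\,a_n\tau_n+\frac{CR^p}{c_1}\,h_n^p.$$
Integrating over the preliminary data yields (10). For the special bandwidth, both $a_n\sqrt{\log n/(nh_n)}$ and $h_n^p$ are constant multiples of $a_n^{2p/(2p+1)}(\log n/n)^{p/(2p+1)}$, which gives the last assertion. $\square$
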